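\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\title{\bf Sharp estimates for improving the conditioning of square linear algebraic systems by entrywise perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{quote}\footnotesize
We study how far the conditioning of a system of linear algebraic equations (SLAE) with a real $n\times n$ matrix $A$ can be improved when each entry may be changed by at most $h$. It is proved that the entries can always be changed by $\pm h$ so that the inverse matrix has Euclidean (Frobenius) norm at most $C/h$. If $\|A\|_2\le Kh\sqrt n$, the same matrix has condition number at most $C(1+K)^2$. The constant $C$ depends neither on $A$ nor on $n$. Both estimates are of unimprovable order in the worst case, the second among nonsingular matrices and for $K\le\sqrt n$. Consequences are given for rounding to a uniform grid and for the stable solution of compatible SLAEs.
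\end{quote}

\section{Introduction}
Large systems of linear algebraic equations (SLAEs) arising in applications are frequently ill-conditioned, and their matrices are known, or stored, only to a certain number of digits. Any matrix that agrees with the given one to this accuracy describes the problem equally well. It is therefore natural to look among such matrices for a well-conditioned one.

Tikhonov regularization \cite{tikh}, the truncated singular value decomposition \cite{golub} and the minimal pseudoinverse matrix (MPM) method \cite{leo87} all achieve stability by modifying singular values. In \cite{leo24}, Leonov made the improvement of the condition number the explicit aim of such a modification. These methods suit a tolerance measured in an orthogonally invariant norm. Errors of rounding and measurement, however, are usually bounded for each entry separately. How well conditioned can the matrix be made in that case?

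We answer this question, in the worst case and up to absolute constants, for real square matrices and a tolerance $h$ common to all entries. By Theorem \ref{main}, the entries of any such matrix $A$ can be changed by $\pm h$ so that the new matrix has three properties.
\begin{itemize}
\item The Euclidean norm of its inverse is at most $C/h$, \emph{whatever the matrix and its order $n$}.
\item If $|a_{ij}|\le1$ and $h\le1$, its smallest singular value is at least $ch^2\sqrt n$.
\item If $\|A\|_2\le Kh\sqrt n$, its condition number is at most $C(1+K)^2$.
\end{itemize}
For fixed $h$ and $K$, each estimate is better by a factor of order $\sqrt n$ than what is obtained by raising all singular values by $h$. The perturbation does not preserve sparsity, and our constants are large. The choice of signs is an existence result; an explicit randomized construction is given for perturbations that range over $[-h,h]$.

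Sect.~2 reviews related methods, and Sect.~3 contains four lemmas. The main theorem and the scheme behind it are presented in Sect.~4. The explicit construction and its application to SLAEs are the subject of Sect.~5. In Sect.~6 we show that the estimates cannot be improved.

\section{On some methods for improving the conditioning}
Consider the SLAE $Az=u$ with a real $n\times n$ matrix $A$, whose singular value decomposition (SVD) is $A=URV^T$, $R=\diag(\rho_1,\dots,\rho_n)$. We write $\|\cdot\|$ for the Euclidean norm of a vector or matrix, $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|_{\max}$ for the largest modulus of an entry. The smallest singular value is $\rho_{\min}$, and the condition number of a nonsingular matrix is $\nu_s=\|\cdot\|_2/\rho_{\min}$. A \emph{sign matrix} has entries $\pm1$. The letters $c,C$ denote positive absolute constants that may vary from line to line; numbered constants are fixed. For $h>0$ put
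\begin{equation}\label{par}
\mathcal A_h=\{\tilde A:\ \|\tilde A-A\|_{\max}\le h\},\qquad
\kappa=\frac{\|A\|}{hn},\qquad K=\frac{\|A\|_2}{h\sqrt n}.
\end{equation}
Thus $\kappa\le K$, and $\kappa$ is the root mean square entry of $A$ in units of $h$.

The MPM method \cite{leo87,leo24} minimizes the norm $\|\tilde A^+\|$ of the pseudoinverse over a Euclidean ball centered at $A$. This objective has a direct meaning. If the error $\xi$ of the right-hand side has uncorrelated centered components of variance $\sigma^2$, then
\begin{equation}\label{noise}
\E\|\tilde A^+\xi\|^2=\sigma^2\|\tilde A^+\|^2 .
\end{equation}
We are interested in the same extremal problem on $\mathcal A_h$. This set is inscribed in the ball of radius $hn$. However, the MPM matrix for that ball may spend the whole tolerance on a few entries: for a diagonal matrix it changes only the diagonal.

The matrix $A+hUV^T$ does belong to $\mathcal A_h$. It gives
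\[
\|\tilde A^{-1}\|\le\sqrt n/h,\qquad \rho_{\min}(\tilde A)\ge h,\qquad \nu_s(\tilde A)\le1+K\sqrt n,
\]
and these orders are attained when half of the $\rho_k$ vanish.

Another method is to add random noise. Independent Gaussian entries of standard deviation $h$ give $\rho_{\min}\ge ch/\sqrt n$ with probability at least $1/2$ \cite{sst}, and no better order for $A=0$ \cite{edel}. Perturbations chosen independently of $A$, and their limitations, are studied further in \cite{cddr,dmmm}. Stochastic rounding is known to raise the smallest singular value when there are sufficiently many more rows than columns \cite{dexter,myd}.

The closest results known to us concern the single matrix $A=0$. Dong and Rudelson \cite{dr} proved, using number theory, that sign matrices with bounded condition number exist in every order. Alexeev, Jasper and Mixon \cite{ajm} showed that this condition number can be made to tend to $1$. Theorem \ref{main} contains the first of these results as the case $A=0$, though not the second.

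\section{Auxiliary statements}
We use the following known facts.

F1) Marginals of a log-concave function are log-concave \cite{prek}.

F2) Let a random vector $x$ have density proportional to $e^{-\|x\|^2/2-\Phi(x)}$, where $\Phi$ is even and convex, the value $+\infty$ being allowed. Then $x$ is distributed as the image of a standard Gaussian vector $g$ under a contraction \cite{caff}. Hence a 1-Lipschitz function $f$ satisfies $\operatorname{Var}f(x)\le1$ and $\mathbb P\{f(x)\le\E f(x)-r\}\le e^{-r^2/2}$ for $r>0$. Moreover, $\E f(x)\le\E f(g)$ for every convex $f$ \cite{harge}.

F3) For a standard Gaussian matrix $G$, one has $\E\|B_1GB_2\|_2\le\|B_1\|_2\|B_2\|+\|B_1\|\,\|B_2\|_2$ \cite{gordon}.

F4) If an $n\times n$ matrix $Z$ has independent centered entries of modulus at most $2$, then $\mathbb P\{\|Z\|_2>C\sqrt n\}\le100^{-n}$ \cite[Theorem 4.4.5]{versh}.

For $\Gamma\ge2$, two $n\times m$ matrices $P,Q$ are called a \emph{$\Gamma$-pair} if all their rows have norm at most $1$ and $\|P\|_2\|Q\|_2\le\Gamma$. This property is preserved when $P$ and $Q$ are multiplied on the right by matrices with orthonormal columns. Put $c_0=10^{-3}$.

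The first lemma produces a skew-symmetric perturbation with small entries. Its proof bounds the Fisher information of a density with bounded support, a tool also used in discrepancy theory \cite{sv,as}.

\begin{lemma}\label{skew}
Let $P,Q$ be a $\Gamma$-pair of size $n\times m$. Let $\Delta=\diag(\Delta_1,\dots,\Delta_m)$, where $\Delta_k\ge1$ and $N=\sum\Delta_k^{-1}\ge1/c_0$. Let $T$ be a set of at most $c_0N$ indices, with $\Delta_k=1$ for $k\in T$. Then there is a skew-symmetric $m\times m$ matrix $\Omega$ such that, with $\hat\Omega=N^{-1/2}\Delta^{-1/2}\Omega\Delta^{-1/2}$:

A) $\|P\Omega Q^T\|_{\max}\le C\sqrt{\ln\Gamma}$, $\|\Omega\|_2\le12\sqrt m$ and $\|\hat\Omega\|_2\le12$;

B) if $B=\diag(b_k)$, $0\le b_k\le\beta$, and $J=\{k:b_k\ge\gamma\}$, $\gamma>0$, then $\|(B+\hat\Omega)x\|\ge c(\beta,\gamma)\|x\|$ for all $x$ supported in $T\cup J$. Here $c(\beta,\gamma)>0$ depends only on $\beta$ and $\gamma$.
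\end{lemma}
Proof. Take the entries above the diagonal as coordinates on the space of skew-symmetric matrices, and let $|\Omega|=\|\Omega\|/\sqrt2$ be the corresponding norm. Nonzero singular values of $\Omega$ occur in pairs, so $\|\Omega\|_2\le|\Omega|$. Therefore the linear forms $\ell_{ij}(\Omega)=(P\Omega Q^T)_{ij}$ satisfy
\[
|\ell_{ij}(\Omega)|\le|\Omega|,\qquad \sum_{i,j}\ell_{ij}(\Omega)^2\le2\Gamma^2|\Omega|^2 .
\]
For $L\ge1$ define $\varphi(x)=y^3/(1-y)$, where $y=(|x|-L)_+$, and put $\varphi=+\infty$ when $y\ge1$. The function $\varphi$ is even and convex, $\varphi''$ is nondecreasing in $|x|$, and $e^{-\varphi}\in C^2(\mathbb R)$. We draw $\Omega$ from the density proportional to $e^{-\mathcal V}$, where
\begin{equation}\label{dens}
\mathcal V(\Omega)=|\Omega|^2/2+\sum_{i,j}\varphi(\ell_{ij}(\Omega)).
\end{equation}

By F1), a nonzero form $\ell_{ij}$ has density $e^{-\varphi(x)-x^2/2}\psi(x)$, where $\psi$ is even and nonincreasing in $|x|$. Chebyshev's inequality for oppositely monotone functions gives
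\[
\E\varphi''(\ell_{ij})\le\frac{\int\varphi''e^{-\varphi-x^2/2}dx}{\int e^{-\varphi-x^2/2}dx}\le Ce^{-L^2/2}.
\]
Choose $L\le C\sqrt{\ln\Gamma}$ so that the right-hand side is at most $1/(2\Gamma^2)$. The first estimate in A) then holds with probability one. Also, $\E\,\partial_\theta^2\mathcal V\le2$ for every unit direction $\theta$. Integration by parts gives
\[
\E[\langle\Omega,\theta\rangle\,\partial_\theta\mathcal V]=1,\qquad \E(\partial_\theta\mathcal V)^2=\E\,\partial_\theta^2\mathcal V\le2 .
\]
By the Cauchy--Schwarz inequality, $\E\langle\Omega,\theta\rangle^2\ge1/2$. Thus every linear form has at least half of the second moment that it has under the standard Gaussian law.

The standard Gaussian skew-symmetric matrix is $(G-G^T)/\sqrt2$. So F2) and F3) give $\E\|\hat\Omega\|_2\le2\sqrt2$ and $\E\|\Omega\|_2\le2\sqrt{2m}$. By Markov's inequality, A) fails with probability less than $0.48$.

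Fix a unit vector $x$ supported in $T$. The function $f(\Omega)=\|\Delta^{-1/2}\Omega x\|=\sqrt N\|\hat\Omega x\|$ is 1-Lipschitz, and
\[
\E f^2\ge\frac12\sum_k\Delta_k^{-1}(1-x_k^2)\ge\frac{N-1}2 .
\]
By F2), $\E f\ge\frac23\sqrt N$ and $\mathbb P\{\|\hat\Omega x\|\le1/2\}\le e^{-N/72}$. The unit sphere of vectors supported in $T$ has a $\frac1{48}$-net of at most $97^{c_0N}$ points, and $97^{c_0N}e^{-N/72}<0.01$. Hence, with probability greater than $1/2$, A) holds and
\[
\|\hat\Omega x\|\ge\Big(\frac12-\frac{12}{48}\Big)\|x\|=\frac{\|x\|}4\quad\text{for all $x$ supported in $T$.}
\]

To deduce B), write a unit vector as $x=x'+x''$, with the two parts supported in $T$ and $J\setminus T$. Put $\varepsilon=\|(B+\hat\Omega)x\|$. Skew-symmetry gives $x^TBx\le\varepsilon$, whence $\|Bx\|\le\sqrt{\beta\varepsilon}$ and $\|x''\|\le\sqrt{\varepsilon/\gamma}$. Therefore
\[
\tfrac14(1-\|x''\|)\le\|\hat\Omega x'\|\le\varepsilon+\sqrt{\beta\varepsilon}+12\|x''\| .
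\]
It follows that $1/4\le\varepsilon+\sqrt{\beta\varepsilon}+13\sqrt{\varepsilon/\gamma}$, which bounds $\varepsilon$ from below. $\square$

\begin{lemma}\label{lift}
Let $P,Q$ be a $\Gamma$-pair of size $n\times n$, and let $R=\diag(\rho_k)$, $\rho_k\ge0$. Let $s>0$ be the root of
\[
s=\sum_{k=1}^n\frac1{\rho_k+s},
\]
and put $D=R+sI$. Then there is a matrix $Y$ such that $R+Y$ is nonsingular and
\[
\|PYQ^T\|_{\max}\le C_0\sqrt{\ln\Gamma},\quad \|Y\|_2\le C_0\sqrt n,\quad
\|D^{1/2}(R+Y)^{-1}D^{1/2}\|_2\le C_0 .
\]
Here $C_0\ge1$ is an absolute constant.
\end{lemma}
Proof. Put $H=\{k:\rho_k\le s\}$ and $m=|H|$. There are three cases.

1) $s\le1/c_0$. Take $Y=I$. Then $\|PQ^T\|_{\max}\le1$ and $(\rho_k+s)/(\rho_k+1)\le1/c_0$.

2) $s>1/c_0$ and $m\le c_0s^2$. Put $\Delta_k=\max(1,\rho_k/s)$. Then $s\Delta\le D\le2s\Delta$, and so $s^2\le N\le2s^2$. Let $Y=\Omega$ be given by Lemma \ref{skew} with $T=H$. We have
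\[
(s\Delta)^{-1/2}(R+Y)(s\Delta)^{-1/2}=\frac{\sqrt N}s(B+\hat\Omega),\qquad B=N^{-1/2}\Delta^{-1}R .
\]
Here $0\le b_k\le1$, and $b_k\ge1/\sqrt2$ outside $H$. Thus part B) applies to all vectors and gives the last estimate.

3) $s>1/c_0$ and $m>c_0s^2$, so that $m>1/c_0$. We change only the $H\times H$ block. Its norm is initially at most $s\le\sqrt{m/c_0}$. Suppose that the current block has SVD $\sqrt m\,U'BV'^T$, where $\|B\|_2\le\beta$, and let $J=\{k:b_k\ge\gamma\}$. At the first step take $\beta=c_0^{-1/2}$ and $\gamma=1$.

Let $P_H,Q_H$ consist of the columns of $P,Q$ with indices in $H$. Apply Lemma \ref{skew} to the pair $P_HU',Q_HV'$ with $\Delta=I_m$, taking for $T$ any $\min(m-|J|,\lfloor c_0m\rfloor)$ indices outside $J$. Add $U'\Omega V'^T$ to the block. The new block has norm at most $(\beta+12)\sqrt m$. By the minimax principle, at least $|J|+|T|$ of its singular values are at least $c(\beta,\gamma)\sqrt m$.

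Since $\lfloor c_0m\rfloor\ge c_0m/2$, after at most $2/c_0$ steps all singular values of the block are at least $c\sqrt m\ge c\sqrt{c_0}\,s$. Let $Y$ be the sum of the added matrices, extended by zeros. The first two estimates follow from A). The third holds because $D\le2sI$ on $H$ and $D\le2R$ outside $H$. $\square$

We shall use this lemma together with the following estimates. If $D=\diag(d_k)>0$, then
\begin{equation}\label{sand}
\|D^{-1/2}ZD^{-1/2}\|_2\le\frac{\|Z\|_2}{\min d_k},\qquad
\|D^{-1/2}ZD^{-1/2}\|^2\le\|Z\|_2^2\sum_kd_k^{-2}.
\end{equation}
The second follows from $2/(d_kd_l)\le d_k^{-2}+d_l^{-2}$.

The next lemma finds a sign perturbation for which the singular vectors of small singular values are spread over many coordinates. The weight in its proof is a finite version of the construction of Rubio de Francia \cite{rubio}.

\begin{lemma}\label{vertex}
Let $A$ be an $n\times n$ matrix, $a\in[1/2,1]$ and $\Lambda\ge1$. There are a sign matrix $S$ with $\|S\|_2\le C\sqrt n$ and a number $t\ge0$ such that one of the following holds for $M=A+aS$:

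A) $t=0$, the matrix $M$ is nonsingular, and $\|M^{-1}\|^2\le\Lambda$;

B) $t>0$, $\tr(M^TM+tI)^{-1}=\Lambda$, and all diagonal entries of $t(MM^T+tI)^{-1}$ and $t(M^TM+tI)^{-1}$ are at most $8/\Lambda$.
\end{lemma}
Proof. Put $\mathcal D(S,t)=\det(M^TM+tI)$, and let $\E$ denote averaging over all sign matrices. We first show that
\begin{equation}\label{maxmean}
\mathcal D(S,t)\le(4e)^n\,\E\mathcal D(\cdot,t).
\end{equation}
The function $\mathcal D$ is a nonnegative combination of squared minors of $M$. Each minor of $M$ is a linear combination of at most $4^n$ distinct minors of $S$, the empty one included. Distinct minors of $S$ are orthogonal with respect to $\E$. A minor of order $j$ has mean square $j!$, and by Hadamard's inequality its square is at most $j^j\le e^jj!$. The Cauchy--Schwarz inequality now gives \eqref{maxmean}.

For each of the $2n$ lines (rows and columns), let $\E_l$ denote averaging over the signs in line $l$. These operators are positive and idempotent, and they commute. With $C$ from F4), put
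\[
g_0(S)=1+100^n\,\mathbf 1\{\|S\|_2>C\sqrt n\},\qquad g=\prod_{l=1}^{2n}(\mathrm{Id}+\E_l)\,g_0 .
\]
Then $g\ge g_0$, $\E_lg\le2g$ for every $l$, and $\E g=4^n\E g_0\le2\cdot4^n$.

Let $(S,t)$ maximize $\mathcal D(S,t)e^{-\Lambda t}/g(S)$ over all sign matrices and all $t\ge0$. The maximum is attained and is positive. For every sign matrix $S'$,
\begin{equation}\label{extr}
\mathcal D(S',t)\,g(S)\le\mathcal D(S,t)\,g(S').
\end{equation}
Averaging over $S'$ and using \eqref{maxmean}, we get $g(S)\le2(16e)^n<100^n$. Hence $\|S\|_2\le C\sqrt n$.

Optimality in $t$ gives A) if $t=0$, and the trace identity in B) if $t>0$. In the latter case let $m_i^T$ be the $i$th row of $M$, and put $G_i=(M^TM-m_im_i^T+tI)^{-1}$. This matrix does not depend on row $i$, and $\tr G_i\ge\Lambda$. Moreover,
\[
\mathcal D=\frac{1+m_i^TG_im_i}{\det G_i},\qquad
[t(MM^T+tI)^{-1}]_{ii}=\frac1{1+m_i^TG_im_i}.
\]
The mean of $m_i^TG_im_i$ over the signs in row $i$ is at least $a^2\tr G_i\ge\Lambda/4$. Averaging \eqref{extr} over that row gives $\Lambda/4\le2(1+m_i^TG_im_i)$, as required. Columns are treated in the same way, since $\mathcal D=\det(MM^T+tI)$. $\square$

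The last lemma rounds a matrix whose entries are close to $\pm1$. The spectral norm of the rounding error may be much larger than the smallest singular value, so ordinary perturbation estimates do not apply. We use a moving barrier, in the spirit of \cite{bss}.

\begin{lemma}\label{round}
There is an absolute constant $c_1\in(0,1/8]$ with the following property. Let $\Theta\ge1$ and $0<p\le c_1/\Theta$. Let $A,X$ be $n\times n$ matrices such that $1-2p\le|x_{ij}|\le1$ and $\|(A+X)^{-1}\|^2\le\Theta/40$. Then some sign matrix $S$ satisfies
\[
\|S-X\|_2\le C\sqrt n,\qquad \|(A+S)^{-1}\|^2\le\Theta,\qquad
\rho_{\min}(A+S)\ge\frac{\rho_{\min}(A+X)}{4\Theta^2}.
\]
\end{lemma}
Proof. \emph{Interpolation.} Write $x_{ij}=\epsilon_{ij}(1-2\pi_{ij})$, where $\epsilon_{ij}=\pm1$ and $0\le\pi_{ij}\le p$. For $v\in[0,1]$, let $X_v$ have independent entries, equal to $-\epsilon_{ij}$ with probability $v\pi_{ij}$ and otherwise to
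\[
y_{ij}(v)=\epsilon_{ij}\frac{1-2\pi_{ij}+v\pi_{ij}}{1-v\pi_{ij}}.
\]
Then $\E X_v=X_0=X$, and $S=X_1$ is a sign matrix. The numbers $d_{ij}=-\epsilon_{ij}-y_{ij}$ satisfy $|d_{ij}|\le2$ and $(1-v\pi_{ij})\,dy_{ij}/dv=-\pi_{ij}d_{ij}$. Let $\Psi$ be a $C^1$ function of $M=A+X_v$. Differentiating the finite sum that defines its mean, we obtain
\begin{equation}\label{gen}
\frac d{dv}\E\Psi=\E\sum_{i,j}\lambda_{ij}I_{ij},\qquad
I_{ij}=\Psi(M+d_{ij}e_ie_j^T)-\Psi(M)-d_{ij}\partial_{ij}\Psi(M).
\end{equation}
Here $\lambda_{ij}=\pi_{ij}/(1-v\pi_{ij})\le2p$ if the entry of $X_v$ equals $y_{ij}$, and $\lambda_{ij}=0$ otherwise.

\emph{The barrier.} For $0\le z<\rho_{\min}(M)$ put
\[
\mathcal M=\begin{pmatrix}0&M\\M^T&0\end{pmatrix},\qquad \mathcal R=(\mathcal M-zI)^{-1},\qquad
t_k=\tr\mathcal R^k,\qquad q=\tr|\mathcal R|^3 .
\]
The eigenvalues of $\mathcal R$ are $(\rho_k-z)^{-1}$ and $-(\rho_k+z)^{-1}$, where $\rho_k=\rho_k(M)$. Summing elementary inequalities over these pairs, we find
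\begin{equation}\label{traces}
t_k\ge0,\qquad t_1\le zt_2,\qquad q\le t_2^{3/2},\qquad zq\le t_2+zt_3 .
\end{equation}
Let $\chi(t)=1-(1-t/\Theta)_+^2$. This is a concave nondecreasing $C^1$ function, and $1-\chi\le\Theta\dot\chi/2$, where $\dot\chi=d\chi/dt$. Define $\Psi(M,z)=\chi(t_2)$ if $\rho_{\min}(M)>z$, and $\Psi=1$ otherwise. The function $\Psi$ is $C^1$, since $t_2\to\infty$ as $\rho_{\min}(M)$ approaches $z$. Where $\Psi=1$, its derivatives vanish and all $I_{ij}\le0$. We claim that where $\Psi<1$,
\begin{equation}\label{drift}
\sum_{i,j}\lambda_{ij}I_{ij}\le C_1p\,\Theta\,\dot\chi(t_2)(t_2+zt_3)
\quad\text{if } z=0 \text{ or } z\ge\Theta^{3/2},
\end{equation}
with an absolute constant $C_1\ge1$.

\emph{Change of one entry.} From now on primes denote derivatives in $z$, so that $\mathcal R'=\mathcal R^2$. Put
\[
r=\mathcal R_{i,n+j},\qquad \omega=\mathcal R_{ii}\mathcal R_{n+j,n+j}.
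\]
The diagonal blocks of $\mathcal R$ are $z(MM^T-z^2I)^{-1}$ and $z(M^TM-z^2I)^{-1}$. Hence $\omega$ is a power series in $z$ with nonnegative coefficients that starts with $z^2$. The Cauchy--Schwarz inequality then gives $\omega'^2\le2\omega\omega''$.

Adding $d$ to the $(i,j)$ entry of $M$ multiplies $\det(\mathcal M-zI)$ by
\[
f=(1+dr)^2-d^2\omega .
\]
Since $t_2=-(\ln|\det(\mathcal M-zI)|)''$, we have $\partial_{ij}t_2=-2r''$. Call the pair $(i,j)$ \emph{good} if $|r|\le1/10$ and $\omega\le1/10$. For a good pair, $f\ge1/5$ whenever $|d|\le2$. Thus no singular value crosses $z$, and $t_2$ changes by $f'^2/f^2-f''/f$. Here
\[
f'=2d(1+dr)r'-d^2\omega',\qquad f''=2d^2r'^2+2d(1+dr)r''-d^2\omega'' ,
\]
and $|1-(1+dr)/f|\le C(|r|+\omega)$. Consequently
\[
\frac{f'^2}{f^2}-\frac{f''}f+2dr''\le C\eta_{ij},\qquad
\eta_{ij}=r'^2+\omega''+|r''|(|r|+\sqrt\omega).
\]
By concavity of $\chi$, a good pair has $I_{ij}\le C\dot\chi(t_2)\eta_{ij}$. For any other pair, $|r|+\sqrt\omega>1/10$, and so
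\[
I_{ij}\le1-\chi(t_2)+4\dot\chi(t_2)|r''|\le\dot\chi(t_2)(\Theta/2+40\eta_{ij}).
\]

\emph{Summation over the entries.} With all sums taken over $(i,j)$,
\begin{gather*}
\sum r^2\le t_2,\qquad \sum r'^2\le t_4\le t_2^2,\qquad \sum r''^2\le4t_6\le4q^2,\\
\sum\omega=t_1^2/4,\qquad \sum\omega''=t_2^2/2+t_1t_3 .
\end{gather*}
By the Cauchy--Schwarz inequality and \eqref{traces}, $\sum\eta_{ij}\le5t_2(t_2+zt_3)$.

The number of pairs that are not good is at most $100t_2+1000\sum\omega^3$. If $z=0$, then $\omega=0$. If $z\ge\Theta^{3/2}$, then $q\le z$ because $t_2<\Theta$. Jensen's inequality for the diagonal of $|\mathcal R|$ then gives $\sum\omega^3\le q^2\le zq\le t_2+zt_3$. Together with $t_2<\Theta$, these estimates prove \eqref{drift}.

\emph{Conclusion.} Put $c_1=1/(8C_1)$ and $\rho=\rho_{\min}(A+X)$. Let $z_0=\rho/2$ if $\rho\ge4\Theta^{3/2}$, and $z_0=0$ otherwise. Put $z(v)=z_0e^{-C_1p\Theta v}\ge z_0/2$. Then \eqref{drift} applies for all $v$. Since $\partial_z\Psi=2\dot\chi(t_2)t_3$, the motion of the barrier cancels the term with $t_3$, and
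\[
\frac d{dv}\E\Psi(A+X_v,z(v))\le C_1p\,\Theta\max_t t\dot\chi(t)\le\frac14 .
\]
At $v=0$ we have $t_2\le5\|(A+X)^{-1}\|^2\le\Theta/8$, so $\Psi\le1/4$. Hence $\E\Psi\le1/2$ at $v=1$, and $\Psi<1$ with probability at least $1/2$. By F4), some such outcome also has $\|S-X\|_2\le C\sqrt n$.

For this outcome, $\|(A+S)^{-1}\|^2\le t_2<\Theta$. If $z_0>0$, then $\rho_{\min}(A+S)>z(1)\ge\rho/4$. If $z_0=0$, then $\rho_{\min}(A+S)\ge\Theta^{-1/2}\ge\rho/(4\Theta^2)$. $\square$

\section{Formulation of the main result, the scheme and its justification}
The following example shows why an entrywise tolerance allows more than a shift of the singular values by $h$.

\begin{example}
Raising a zero singular value by coupling it with large ones.
\end{example}
Let $A=\diag(0,\mu,\dots,\mu)$, where $\mu=Kh\sqrt n$, $K\ge1$ and $n\ge2$. Then $\rho_{\min}(A+hI)=h$. Instead, put $h$ in the off-diagonal positions of the first row and $-h$ in those of the first column. On the plane spanned by $e_1$ and $(0,1,\dots,1)^T$, the new matrix acts as
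\[
\begin{pmatrix}0&b\\-b&\mu\end{pmatrix},\qquad b=h\sqrt{n-1}.
\]
On the orthogonal complement it acts as $\mu I$. So its smallest singular value is at least $b^2/(\mu+b)$, which is of order $h\sqrt n/K$. $\square$

Lemma \ref{lift} carries this effect over to any matrix, but its perturbation does not consist of signs. To obtain signs we use the following construction.

\textbf{Scheme} of choosing the signs.

1) Find a sign matrix $S_0$ by Lemma \ref{vertex}. The singular vectors that spoil the conditioning are now spread out.

2) Raise the small singular values by Lemma \ref{lift}. Because their singular vectors are spread out, this needs only a small correction of each entry.

3) Round the corrected matrix back to a sign matrix by Lemma \ref{round}.

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ with the following property. For every real $n\times n$ matrix $A$ and every $h>0$ there is a sign matrix $S$, $\|S\|_2\le C\sqrt n$, such that $\tilde A=A+hS$ is nonsingular and, with $\kappa,K$ from \eqref{par},
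\begin{gather}
\|\tilde A^{-1}\|\le C/h,\label{E1}\\
\rho_{\min}(\tilde A)\ge ch\max\Big(1,\frac{\sqrt n}{1+\kappa}\Big),\label{E2}\\
\nu_s(\tilde A)\le C(1+K)\min(1+\kappa,\sqrt n)\le C(1+K)^2.\label{E3}
\end{gather}
\end{theorem}
Proof. By scaling we may take $h=1$. Let $\Lambda\ge2$ and put
\[
\tau=\Lambda^{-5/4},\qquad p=9C_0\tau\sqrt{\ln\Lambda},\qquad \Theta=1280\,C_0^2\Lambda .
\]
Since $p\Theta\to0$ as $\Lambda\to\infty$, we can fix an absolute constant $\Lambda$ for which $p\Theta\le c_1$.

1) Lemma \ref{vertex} with $a=1-p$ gives $S_0$ and $t$. In this proof $URV^T$ denotes the SVD of $M_0=A+aS_0$, and $\rho_k$ are its singular values. Define
\[
W=\diag(w_k),\qquad w_k=1+\frac{\Lambda t}{\rho_k^2+t}\in[1,2\Lambda].
\]
The squared norm of the $i$th row of $UW^{1/2}$ is $1+\Lambda[t(M_0M_0^T+tI)^{-1}]_{ii}\le9$. The same bound holds for $VW^{1/2}$. Hence $P=UW^{1/2}/3$ and $Q=VW^{1/2}/3$ form a $\Lambda$-pair.

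2) Apply Lemma \ref{lift} to this pair and the diagonal matrix $R'=\tau^{-1}W^{-1}R$. Denote the resulting root and matrix by $s$ and $Y$, and put
\[
X=aS_0+9\tau PYQ^T .
\]
The entries of the second term have modulus at most $p$, so $1-2p\le|x_{ij}|\le1$. Further, $A+X=\tau UW^{1/2}(R'+Y)W^{1/2}V^T$. Therefore
\[
(A+X)^{-1}=VD^{-1/2}ZD^{-1/2}U^T,\qquad \|Z\|_2\le C_0,
\]
where $D=\diag(d_k)$, $d_k=\rho_k+\theta w_k$ and $\theta=\tau s$. The equation for $s$ becomes
\begin{equation}\label{theta}
\theta=\tau^2\sum_k w_k/d_k .
\end{equation}

We show that
\begin{equation}\label{dk}
d_k^2\ge(\rho_k^2+t)/32\quad\text{for all }k.
\end{equation}
For $t=0$ this is clear. Let $t>0$, and suppose that $\theta<\sqrt t/(2\Lambda)$. Then $d_k\le\rho_k+\sqrt t\le\sqrt{2(\rho_k^2+t)}$. The inequality between the arithmetic and geometric means gives $w_k\ge2\sqrt{\Lambda t/(\rho_k^2+t)}$. So \eqref{theta} yields
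\[
\theta\ge\tau^2\sqrt{2\Lambda t}\sum_k\frac1{\rho_k^2+t}=\frac{\sqrt{2t}}\Lambda,
\]
a contradiction. Thus $\theta\ge\sqrt t/(2\Lambda)$. If $\rho_k\le\sqrt t$, then $w_k\ge\Lambda/2$ and $d_k\ge\sqrt t/4$. Always $d_k\ge\rho_k$. This proves \eqref{dk}.

From \eqref{sand}, \eqref{dk} and Lemma \ref{vertex} we obtain
\[
\|(A+X)^{-1}\|^2\le32C_0^2\Lambda=\Theta/40,\qquad \rho_{\min}(A+X)\ge\theta/C_0 .
\]
The mean of the $\rho_k$ is at most $\|M_0\|/\sqrt n\le(1+\kappa)\sqrt n$. By \eqref{theta} and convexity,
\[
\theta\ge\tau^2\sum_k\frac1{\rho_k+2\Lambda\theta}\ge\frac{\tau^2n}{(1+\kappa)\sqrt n+2\Lambda\theta}.
\]
Considering the cases $\theta\le\sqrt n$ and $\theta>\sqrt n$ separately, we get $\theta\ge c\sqrt n/(1+\kappa)$.

3) Lemma \ref{round} now gives a sign matrix $S$ with
\[
\|(A+S)^{-1}\|^2\le\Theta,\qquad \rho_{\min}(A+S)\ge c\sqrt n/(1+\kappa).
\]
These inequalities imply \eqref{E1} and \eqref{E2}. Moreover,
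\[
\|S\|_2\le\|S-X\|_2+\|S_0\|_2+2\Lambda\tau\|Y\|_2\le C\sqrt n .
\]
Hence $\|A+S\|_2\le(K+C)\sqrt n$, and \eqref{E3} follows from \eqref{E2}. $\square$

If $|a_{ij}|\le1$ and $h\le1$, then $\kappa\le1/h$, and \eqref{E2} gives the estimate $ch^2\sqrt n$ stated in the introduction. By \eqref{noise} and \eqref{E1}, noise of standard deviation $\sigma$ in each component of the right-hand side changes the whole solution vector by at most $C\sigma/h$ in root mean square, independently of the number of equations.

\begin{corollary}
Let $A$ be a real $n\times n$ matrix and $h>0$.

A) Each entry can be replaced by $h\lfloor a_{ij}/h\rfloor$ or $h\lfloor a_{ij}/h\rfloor+h$ so that \eqref{E1} and \eqref{E2} hold.

B) There is a matrix $\tilde A$ with entries in $h\mathbb Z$ and $\|\tilde A-A\|_{\max}<3h/2$ for which \eqref{E1}--\eqref{E3} hold.
\end{corollary}
Proof. Apply Theorem \ref{main} with tolerance $h/2$ to a matrix $A'$ with entries in $h(\mathbb Z+1/2)$. For A), take $a'_{ij}=h\lfloor a_{ij}/h\rfloor+h/2$, so that $\|A'\|\le\|A\|+hn/2$. For B), round the entries of $A$ to this grid independently and without bias. Then $\|A'-A\|_{\max}<h$, and by F4) some outcome has $\|A'-A\|_2\le Ch\sqrt n$. $\square$

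In particular, every real square matrix can be rounded to an integer matrix whose inverse has Euclidean norm bounded by an absolute constant.

\section{A specific method for solving SLAEs}
If the perturbation may take any values in $[-h,h]$, steps 1) and 3) of the scheme can be omitted. Let $A=URV^T$ and $\varepsilon=h/C_0$. Apply Lemma \ref{lift} to the $2$-pair $U,V$ and the matrix $R/\varepsilon$, construct $Y$ as in its proof, and put
\[
\tilde A_h=A+\varepsilon UYV^T .
\]
The construction uses a bounded number of SVDs and of samples from the log-concave densities given by \eqref{dens}. Each sample is suitable with probability greater than $1/2$. In this form the estimate takes account of the whole spectrum of $A$.

\begin{theorem}\label{meth}
Let $s_h>0$ be the root of $s_h=\varepsilon^2\sum_k(\rho_k+s_h)^{-1}$. Then $\tilde A_h\in\mathcal A_h$, and
\[
\rho_{\min}(\tilde A_h)\ge c\,(\rho_{\min}(A)+s_h),\qquad \|\tilde A_h^{-1}\|\le C/h .
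\]
Suppose, in addition, that $A$ is fixed, the SLAE $Az=\bar u$ is compatible, and $\|u_\delta-\bar u\|\le\delta$. If $h=h(\delta)\to0$ and $\delta/h\to0$ as $\delta\to0$, then $z_\delta=\tilde A_h^{-1}u_\delta$ converges to the normal solution $\bar z=A^+\bar u$.
\end{theorem}
Proof. The root in Lemma \ref{lift} is $s=s_h/\varepsilon$. The inclusion follows from that lemma, since $\ln2<1$. The two estimates follow from \eqref{sand} with $d_k=\rho_k+s_h$, because
\[
\sum_kd_k^{-2}\le s_h^{-1}\sum_kd_k^{-1}=\varepsilon^{-2}.
\]

Let $k_0$ be the number of zero singular values of $A$. As $h\to0$ we have $s\to\sqrt{k_0}$. If $k_0=0$, case 1) of the proof of Lemma \ref{lift} occurs for small $h$. If $k_0>0$, then for small $h$ the set $H$ consists exactly of the indices with $\rho_k=0$, and $|H|>c_0s^2$. Thus case 1) or 3) occurs.

So either $Y=I$, or $Y$ is supported on the block of zero singular values. By compatibility, $U^T\bar u$ vanishes on that block. In both cases, therefore,
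\[
\|z_\delta-\bar z\|\le\varepsilon\|A^+\|_2\|\bar z\|+C\delta/h\to0 .\qquad\square
\]

\section{Unimprovability of the estimates}
\begin{theorem}\label{sharp}
Let $n\ge2$ and $h>0$.

A) For $A=4h\sqrt n\,I$, every $\tilde A\in\mathcal A_h$, of any rank, satisfies $\|\tilde A^+\|\ge1/(7h)$.

B) For every $K\ge8$ there is a diagonal matrix $A$ with $\|A\|_2=Kh\sqrt n$ and $K/\sqrt2\le\kappa\le K$ such that every nonsingular $\tilde A\in\mathcal A_h$ satisfies
\[
\rho_{\min}(\tilde A)\le12h\max\Big(1,\frac{\sqrt n}K\Big),\qquad
\nu_s(\tilde A)\ge\frac{K\min(K,\sqrt n)}{24}.
\]
\end{theorem}
Proof. Let $h=1$ and $F=\tilde A-A$, so that $\|F\|\le n$.

A) Mirsky's inequality gives $\sum_k(\rho_k(\tilde A)-4\sqrt n)^2\le n^2$. So at least $3n/4$ singular values of $\tilde A$ lie in $[2\sqrt n,6\sqrt n]$, and $\|\tilde A^+\|^2\ge1/48$.

B) Put $\mu=K\sqrt n$, $r=\lfloor4n/K^2\rfloor$ and $k=2r+1$. Then $k\le n/2$. Take $A=\diag(0_k,\mu I_{n-k})$, and partition $F$ into the corresponding blocks $F_{ij}$.

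At most $r$ singular values of $F_{22}$ exceed $\mu/2$. Hence $F_{22}=F'+F''$, where $\|F'\|_2\le\mu/2$ and $\operatorname{rank}F''\le r$. Put
\[
L=(\mu I+F')^{-1},\qquad Z=F_{11}-F_{12}LF_{21}.
\]
The sum of the singular values of $Z$ is at most
\[
\sqrt k\,\|F_{11}\|+\|L\|_2\|F_{12}\|\,\|F_{21}\|\le k^{3/2}+2kn/\mu .
\]
Since $k=2r+1$, there is a subspace of dimension $r+1$ on which $\|Zy\|\le2(\sqrt k+2n/\mu)\|y\|$. It contains a unit vector $y$ with $F''LF_{21}y=0$. For $x=(y,-LF_{21}y)$ we have $\|x\|\ge1$ and $\tilde Ax=(Zy,0)$. Therefore
\[
\rho_{\min}(\tilde A)\le2\sqrt k+4\sqrt n/K\le2+10\sqrt n/K .
\]
It remains to note that $\|\tilde A\|_2\ge\mu-1\ge\mu/2$. $\square$

For $K<8$, the orders in \eqref{E2} and \eqref{E3} are trivially best possible: take $A=0$ in the first case, and note that $\nu_s\ge1$ in the second.

In conclusion, Theorems \ref{main} and \ref{sharp} determine two worst-case quantities up to absolute constants. The least value of $\|\tilde A^+\|$ over $\mathcal A_h$ has worst-case order $1/h$, whether or not the rank may be reduced. For $\|A\|_2\le Kh\sqrt n$, $K\ge1$, $n\ge2$, the least condition number of a nonsingular matrix in $\mathcal A_h$ has worst-case order $K\min(K,\sqrt n)$. One matrix of the form $A+hS$ attains both orders at once. We have not addressed the efficient computation of $S$, or tolerances that vary from entry to entry.

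\end{document}
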